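\documentclass[twocolumn]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{A Short Proof of Near-Optimality of Markov-Based\\ Path Planning for Robotic Environmental Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot sampling a Gaussian process field along a transect can plan quickly if it ignores all but its latest observation. Low, Dolan, and Khosla (2011) bounded the entropy that such a Markov-based policy loses relative to the optimal one. Their proof uses the perturbation theory of matrix inverses and three backward inductions. This paper proves their theorem, with the same hypothesis and the same bound, by a short scalar argument. We replace the ignored history by a single weighted sum of its measurements. The loss in each stage then depends on one correlation coefficient, whose covariance and two variances take a line each to estimate. A telescoping sum completes the proof. Separately, we use the same idea to tighten their multi-robot bound and to remove its isotropy and covariance assumptions.
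\end{abstract}

\noindent{\bf Keywords:} Informative path planning, transect sampling, Gaussian process, maximum entropy, multiple correlation

\section{Introduction}
\label{sect:intro}
Environmental fields such as temperature and plankton density are often mapped by robots that can measure only at the points they visit. When the field is modeled as a \emph{Gaussian process} (GP) \cite{Rasmussen06}, a natural goal is to choose the observation paths of maximum entropy \cite{Low09,Shewry87}. This is expensive, because the entropy of each new measurement depends on every location sampled before it.

The work of Low, Dolan, and Khosla \cite{Low11} avoids this cost in the \emph{transect sampling task} (Section~\ref{sect:task}) by conditioning each measurement on the preceding stage only. Its main result (Theorem~5 there) states that, for one robot, the resulting policy is within an explicit $\epsilon_0$ of optimal. The proof splits the posterior covariance matrix of the history into a diagonal part and a remainder, estimates their spectral norms, and applies a perturbation theorem for matrix inverses \cite{Stewart90}. Three backward inductions then transfer the estimate to the value functions.

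The later work of Cao, Low, and Dolan \cite{Cao13} allows a memory of several stages and proves a different bound. That bound diverges as the noise variance tends to zero, so it does not imply the result of \cite{Low11}. In spatial statistics, truncating the conditioning set is known as the Vecchia approximation \cite{Vecchia88}, and its accuracy has been studied asymptotically \cite{Kang24}. We know of no argument for the bound $\epsilon_0$ other than the original one.

Does the covariance matrix of the history have to be inverted to obtain this bound? We show that it does not. The best predictor of the next measurement uses the history through one linear combination, and an estimate that holds for every combination makes it unnecessary to find that one. The contributions of this paper are:
\begin{itemize}
\item bounding the loss in each stage through a single correlation coefficient, and deducing the main theorem of \cite{Low11} by one summation (Section~\ref{sect:guarantee}, with complete proofs in Appendices~\ref{app:lemma} and~\ref{app:theorem});
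\item extending the argument to a robot team under weaker hypotheses than those of \cite{Low11} (Section~\ref{sect:multi}). The main theorem does not depend on this extension.
\end{itemize}

\section{Transect Sampling Task}
\label{sect:task}
We adopt the setting of \cite{Low11}. A transect is a rectangular grid with $r$ rows and with columns $0,\ldots,t+1$, where $t\geq 1$. Neighboring columns are a distance $\omega_1$ apart. A team of $k\leq r$ robots starts at given locations in column $0$ and advances by one column per stage. In each column it may sample any $k$ distinct locations. We take $k=1$ except in Section~\ref{sect:multi} and Appendix~\ref{app:multi}.

\section{Non-Markovian Path Planning}
\subsection{Notations and Preliminaries}
Let $x_i$ be the location (or vector of $k$ locations) sampled in column $i$, and let $Z_i$ be the random measurement there. We write $x_{0:i}$ and $Z_{0:i}$ for the histories up to stage $i$, $\HH$ for differential entropy, and $\delta$ for the Kronecker delta.

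\subsection{Gaussian Process-Based Field}
The measurements are jointly Gaussian with known mean. The covariance between locations $u=(u_1,u_2)$ and $v=(v_1,v_2)$ is
\begin{equation}
\sigma_s^2\exp\left\{-\frac{(u_1-v_1)^2}{2\ell_1^2}-\frac{(u_2-v_2)^2}{2\ell_2^2}\right\}+\sigma_n^2\delta_{uv}\ ,
\label{eq:kernel}
\end{equation}
with signal variance $\sigma_s^2>0$, noise variance $\sigma_n^2\geq 0$, and length-scales $\ell_1,\ell_2>0$ along and across the transect. The squared exponential kernel is strictly positive definite \cite[Chapter~6]{Wendland05}, so all entropies below are finite. Define
\[
\xi\triangleq\exp\left\{-\frac{\omega_1^2}{2\ell_1^2}\right\}\in(0,1)\ ,\qquad
\rho\triangleq 1+\frac{\sigma_n^2}{\sigma_s^2}\geq 1\ .
\]

We use only textbook facts about jointly Gaussian variables \cite{Anderson03,Rasmussen06}. Posterior means are affine in the observed values, and posterior covariances do not depend on those values. Observing a scalar $W$ of positive variance gives
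\begin{equation}
\cov[X,Y|W]=\cov[X,Y]-\frac{\cov[X,W]\cov[W,Y]}{\var[W]}\ .
\label{eq:cond}
\end{equation}
A Gaussian $k$-vector with covariance matrix $\Sigma$ has entropy $\frac12\log\left((2\pi e)^k|\Sigma|\right)$.

\subsection{Maximum-Entropy Planning}
A policy $\pi$ chooses $x_{i+1}$ as a function of $x_{0:i}$. It therefore extends any history $x_{0:i}$ to a complete path. Its value is the entropy collected along that path:
\begin{equation}
V_i^{\pi}(x_{0:i})\triangleq\sum_{s=i}^{t}\HH[Z_{s+1}|Z_{0:s}]\ .
\label{eq:value}
\end{equation}
By the chain rule, $V_0^\pi(x_0)=\HH[Z_{1:t+1}|Z_0]$. The optimal non-Markovian policy $\pi^\ast$ maximizes (\ref{eq:value}).

\section{Markov-Based Path Planning}
The planner of \cite{Low11} sets $\widetilde V_{t+1}\triangleq 0$ and solves
\begin{equation}
\widetilde V_i(x_i)=\max_{x_{i+1}}\left\{\HH[Z_{i+1}|Z_i]+\widetilde V_{i+1}(x_{i+1})\right\}
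\label{eq:dp}
\end{equation}
for $i=t,\ldots,0$. The Markov-based policy $\widetilde\pi$ moves from $x_i$ to a maximizer in (\ref{eq:dp}), with ties broken arbitrarily.

\subsection{Performance Guarantees}
\label{sect:guarantee}
Along a given path, the planner overestimates the entropy in stage $i$ by
\begin{equation}
\II_i\triangleq\HH[Z_{i+1}|Z_i]-\HH[Z_{i+1}|Z_{0:i}]\ ,
\label{eq:loss}
\end{equation}
the mutual information of $Z_{i+1}$ and $Z_{0:i-1}$ given $Z_i$. Clearly $\II_0=0$. Let $L(y)\triangleq-\frac12\log(1-y)$ for $0\leq y<1$. The constants of \cite{Low11} are $\Delta(0)\triangleq 0$,
\[
\Delta(i)\triangleq L\left(\frac{\xi^4}{(\frac{\rho}{i}-\xi)(\rho-\xi^2)}\right)\quad\mbox{for } i\geq 1\ ,
\]
and $\epsilon_i\triangleq\sum_{s=i}^t\Delta(s)$. For $y\geq 1$, where the logarithm is undefined both here and in \cite{Low11}, we set $L(y)\triangleq\infty$.

The form of $\Delta(i)$ suggests how to prove it. Two jointly Gaussian scalars with squared correlation $y$ have mutual information $L(y)$. So the fraction in $\Delta(i)$ should bound a squared covariance divided by two variances. The right scalars are $Z_{i+1}$ and a weighted sum $W$ of $Z_0,\ldots,Z_{i-1}$ whose absolute weights total $1$. Given $Z_i$, their covariance is at most $\xi^2$ in magnitude, and their variances are at least $\rho-\xi^2$ and $\rho/i-\xi$. This gives the following lemma (Appendix~\ref{app:lemma}):

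\begin{lemma}
\label{lem:stage}
If $1\leq i\leq t$ and $\xi<\rho/i$, then $0\leq\II_i\leq\Delta(i)$ along every path.
\end{lemma}

Summing over the stages yields the main result (Appendix~\ref{app:theorem}):

\begin{theorem}[Low, Dolan, and Khosla]
\label{thm:main}
If $\xi<\rho/t$, then for $i=0,\ldots,t$ and every history $x_{0:i}$,
\begin{equation}
V_i^{\pi^\ast}(x_{0:i})\leq\widetilde V_i(x_i)\leq V_i^{\widetilde\pi}(x_{0:i})+\epsilon_i\ .
\label{eq:main}
\end{equation}
In particular, $V_0^{\pi^\ast}(x_0)-V_0^{\widetilde\pi}(x_0)\leq\epsilon_0$ for every starting location $x_0$.
\end{theorem}

The last statement is Theorem~5 of \cite{Low11}. Since $V_i^{\widetilde\pi}\leq V_i^{\pi^\ast}$, (\ref{eq:main}) also gives $\widetilde V_i-\epsilon_i\leq V_i^{\pi^\ast}\leq\widetilde V_i$, which is Theorem~4 there.

\subsection{Extension to Multiple Robots}
\label{sect:multi}
For $k$ robots, Lemma~6 of \cite{Low11} states, with a proof sketch, that $\II_i$ is at most
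\[
\Delta_k(i)\triangleq k\,L\left(\frac{\xi^4}{(\frac{\rho}{ik}-\xi)(\rho-\frac{4k}{\rho}\xi^2)}\right).
\]
It assumes that (a) $\xi<\min(\frac{\rho}{ik},\frac{\rho}{4k})$, (b) the two length-scales are equal in grid units, and (c) conditioning on further observations does not increase the magnitude of a posterior covariance. Using vector weights in $W$, we can weaken (a) and drop (b) and (c) (Appendix~\ref{app:multi}):

\begin{lemma}
\label{lem:multi}
Let $\rho_k\triangleq 1+(\rho-1)/k$. If $1\leq i\leq t$ and $\xi<\rho_k/i$, then along all paths of $k$ robots,
\[
0\leq\II_i\leq\Delta'_k(i)\triangleq k\,L\left(\frac{\xi^4}{(\frac{\rho_k}{i}-\xi)(\rho-\frac{\xi^2}{\rho_k})}\right).
\]
\end{lemma}

Since $\rho_k\geq\rho/k$, condition (a) implies both the hypothesis of Lemma~\ref{lem:multi} and $\Delta'_k(i)\leq\Delta_k(i)$. The summation in Appendix~\ref{app:theorem} does not depend on $k$. Hence, if $\xi<\rho_k/t$, then (\ref{eq:main}) holds for $k$ robots with $\Delta'_k$ in place of $\Delta$, where $\Delta'_k(0)\triangleq 0$.

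\section{Discussion}
The statements of Lemma~\ref{lem:stage} and Theorem~\ref{thm:main} are due to \cite{Low11}. So are the entrywise covariance estimates (\ref{eq:entries}), which we derive again below. Reducing a Gaussian vector to its best linear predictor is the classical idea behind the multiple correlation coefficient \cite[Chapter~2]{Anderson03}, and telescoping a Bellman equation is routine in dynamic programming.

Our contribution is the route from the entrywise estimates to $\Delta(i)$. In \cite{Low11}, the variance reduction is a quadratic form in the \emph{inverse} of an $i\times i$ matrix. Estimates of the entries must therefore be converted to spectral norms and carried through the inversion. Once the history is replaced by $W$, the quantities to be estimated are weighted sums of the entries themselves, and no matrix inverse, matrix norm, or eigenvalue occurs. The argument also explains the hypothesis $\xi<\rho/i$: it says that the lower bound on the variance of $W$ is positive.

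\section{Conclusion}
This paper has derived the near-optimality of the Markov-based policy from one correlation estimate and one telescoping sum, keeping the hypothesis and the constant of \cite{Low11}. With vector weights, the same estimate gives a multi-robot guarantee that also covers anisotropic fields.

\begin{thebibliography}{10}
\bibitem{Anderson03}
T.~W. Anderson.
\newblock {\em An Introduction to Multivariate Statistical Analysis}.
\newblock Wiley, 3rd edition, 2003.

\bibitem{Cao13}
N.~Cao, K.~H. Low, and J.~M. Dolan.
\newblock Multi-robot informative path planning for active sensing of environmental phenomena: A tale of two algorithms.
\newblock In {\em Proc. AAMAS}, 2013. arXiv:1302.0723.

\bibitem{Kang24}
M.~Kang, F.~Sch\"afer, J.~Guinness, and M.~Katzfuss.
\newblock Asymptotic properties of Vecchia approximation for Gaussian processes.
\newblock arXiv:2401.15813, 2024.

\bibitem{Low09}
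K.~H. Low, J.~M. Dolan, and P.~Khosla.
\newblock Information-theoretic approach to efficient adaptive path planning for mobile robotic environmental sensing.
\newblock In {\em Proc. ICAPS}, 2009. arXiv:1305.6129.

\bibitem{Low11}
K.~H. Low, J.~M. Dolan, and P.~Khosla.
\newblock Active Markov information-theoretic path planning for robotic environmental sensing.
\newblock In {\em Proc. AAMAS}, 2011. arXiv:1101.5632. Result numbers refer to the arXiv version.

\bibitem{Rasmussen06}
C.~E. Rasmussen and C.~K.~I. Williams.
\newblock {\em Gaussian Processes for Machine Learning}.
\newblock MIT Press, 2006.

\bibitem{Shewry87}
M.~C. Shewry and H.~P. Wynn.
\newblock Maximum entropy sampling.
\newblock {\em J. Applied Statistics}, 14(2):165--170, 1987.

\bibitem{Stewart90}
G.~W. Stewart and J.-G. Sun.
\newblock {\em Matrix Perturbation Theory}.
\newblock Academic Press, 1990.

\bibitem{Vecchia88}
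A.~V. Vecchia.
\newblock Estimation and model identification for continuous spatial processes.
\newblock {\em J. Royal Statistical Society B}, 50(2):297--312, 1988.

\bibitem{Wendland05}
H.~Wendland.
\newblock {\em Scattered Data Approximation}.
\newblock Cambridge University Press, 2005.
\end{thebibliography}

\appendix
\section{Proofs}
Rescaling the measurements does not change $\II_i$, $\xi$, or $\rho$. We therefore take $\sigma_s^2=1$ in the proofs of both lemmas.

\subsection{Proof of Lemma~\ref{lem:stage}}
\label{app:lemma}
Let $\sigma_{jl}\triangleq\cov[Z_j,Z_l]$. By (\ref{eq:kernel}), $\sigma_{jj}=\rho$, and $0\leq\sigma_{jl}\leq\xi^{(j-l)^2}$ for $j\neq l$. For $j,l\neq i$, (\ref{eq:cond}) gives $\cov[Z_j,Z_l|Z_i]=\rho\delta_{jl}+e_{jl}$, where
\[
e_{jl}\triangleq(1-\delta_{jl})\sigma_{jl}-\sigma_{ji}\sigma_{il}/\rho\ .
\]
This is a difference of two numbers in $[0,\xi]$. If $l=i+1$ and $j\in\{0,\ldots,i-1,i+1\}$, then $|j-l|\neq 1$ and both numbers lie in $[0,\xi^2]$. So, for $j,l\in\{0,\ldots,i-1,i+1\}$,
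\begin{equation}
|e_{jl}|\leq\xi\ ,\qquad |e_{j,i+1}|\leq\xi^2\ .
\label{eq:entries}
\end{equation}

The posterior mean of $Z_{i+1}$ given $Z_{0:i}$ is affine. It is therefore a function of $Z_i$ and one sum $W=\sum_{j<i}a_jZ_j$, which we scale so that $\sum_{j<i}|a_j|=1$. (If the mean depends on $Z_i$ alone, take $W=Z_0$.) Conditioning on $(Z_i,W)$ thus gives the same predictor as conditioning on $Z_{0:i}$, and hence the same posterior variance. Applying (\ref{eq:cond}) to the distribution given $Z_i$,
\begin{equation}
\var[Z_{i+1}|Z_{0:i}]=\var[Z_{i+1}|Z_i]-\frac{\cov[W,Z_{i+1}|Z_i]^2}{\var[W|Z_i]}\ .
\label{eq:reduce}
\end{equation}
By (\ref{eq:loss}) and the Gaussian entropy formula,
\[
\II_i=L\left(\frac{\cov[W,Z_{i+1}|Z_i]^2}{\var[W|Z_i]\,\var[Z_{i+1}|Z_i]}\right)\geq 0\ .
\]
The Cauchy-Schwarz inequality gives $\sum_{j<i}a_j^2\geq 1/i$. So, by (\ref{eq:entries}),
\begin{align*}
|\cov[W,Z_{i+1}|Z_i]|&=\Big|\sum_{j<i}a_je_{j,i+1}\Big|\leq\xi^2\ ,\\
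\var[W|Z_i]&=\rho\sum_{j<i}a_j^2+\sum_{j,l<i}a_ja_le_{jl}\geq\frac{\rho}{i}-\xi\ ,\\
\var[Z_{i+1}|Z_i]&=\rho+e_{i+1,i+1}\geq\rho-\xi^2\ .
\end{align*}
Both lower bounds are positive and $L$ is nondecreasing, so $\II_i\leq\Delta(i)$.\done

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
Extend $x_{0:i}$ by following a policy $\pi$. For $s=i,\ldots,t$, (\ref{eq:dp}) and (\ref{eq:loss}) give
\[
\HH[Z_{s+1}|Z_{0:s}]+\II_s\leq\widetilde V_s(x_s)-\widetilde V_{s+1}(x_{s+1})\ ,
\]
with equality if $\pi=\widetilde\pi$. Summing over $s$,
\[
V_i^{\pi}(x_{0:i})+\sum_{s=i}^t\II_s\leq\widetilde V_i(x_i)\ ,
\]
again with equality if $\pi=\widetilde\pi$. Since $\xi<\rho/t$, Lemma~\ref{lem:stage} and $\II_0=0$ show that the sum lies in $[0,\epsilon_i]$. Taking $\pi=\pi^\ast$ gives the first inequality in (\ref{eq:main}), and taking $\pi=\widetilde\pi$ gives the second.\done

\subsection{Proof of Lemma~\ref{lem:multi}}
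\label{app:multi}
Let $\eta\triangleq\rho-1$, and let $\preceq$ denote the positive semidefinite order. Conditioning does not increase entropy, so $\II_i\geq 0$.

\medskip\noindent
\emph{Covariances.}
The vertical factor of (\ref{eq:kernel}) is a positive definite $r\times r$ matrix with unit diagonal. It is therefore the Gram matrix of $r$ linearly independent unit vectors, one for each row of the transect. Let the columns of the $r\times k$ matrix $F_j$ be the vectors of the rows sampled in stage $j$. Then $G_j\triangleq F_j^\top F_j$ is positive definite with trace $k$, and
\[
\Sigma_{jl}\triangleq\cov[Z_j,Z_l]=\xi^{(j-l)^2}F_j^\top F_l+\eta\delta_{jl}I\ .
\]
Since $G_j\preceq kI$, we have $\Sigma_{jj}\succeq\rho_kG_j$. The nonzero eigenvalues of $T\triangleq F_i\Sigma_{ii}^{-1}F_i^\top$ are $g/(g+\eta)$ for the eigenvalues $g\leq k$ of $G_i$, so $0\preceq T\preceq I/\rho_k$. For $j,l\neq i$,
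\begin{align*}
\cov[Z_j,Z_l|Z_i]&=\Sigma_{jl}-\Sigma_{ji}\Sigma_{ii}^{-1}\Sigma_{il}\\
&=\delta_{jl}\Sigma_{jj}+F_j^\top E_{jl}F_l\ ,
\end{align*}
where
\[
E_{jl}\triangleq(1-\delta_{jl})\xi^{(j-l)^2}I-\xi^{(j-i)^2+(l-i)^2}T\ .
\]
The argument for (\ref{eq:entries}), applied to each eigenvalue of this symmetric matrix, gives $\|E_{jl}\|_2\leq\xi$ and $\|E_{j,i+1}\|_2\leq\xi^2$ for $j,l<i$.

Write $G\triangleq G_{i+1}$. Let $C$ and $P$ be the covariance matrices of $Z_{i+1}$ given $Z_i$ and given $Z_{0:i}$, respectively. From $E_{i+1,i+1}=-\xi^2T$,
\begin{equation}
C\succeq\alpha G+\eta I\ ,\qquad\alpha\triangleq 1-\xi^2/\rho_k\ .
\label{eq:C}
\end{equation}

\medskip\noindent
\emph{Reduction to one sum.}
Fix $b\in\mathbb{R}^k$. The posterior mean of $b^\top Z_{i+1}$ given $Z_{0:i}$ is a function of $Z_i$ and one scalar $W=\sum_{j<i}a_j^\top Z_j$. As each $F_j$ is injective, we can choose $W$ with $\sum_{j<i}\|F_ja_j\|=1$. Then
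\begin{align*}
|\cov[W,b^\top Z_{i+1}|Z_i]|&\leq\xi^2\|F_{i+1}b\|\ ,\\
\var[W|Z_i]&\geq\rho_k\sum_{j<i}\|F_ja_j\|^2-\xi\geq\frac{\rho_k}{i}-\xi\ .
\end{align*}
Identity (\ref{eq:reduce}) holds with $b^\top Z_{i+1}$ in place of $Z_{i+1}$. Since $b$ is arbitrary, it follows that
\begin{equation}
C\preceq P+\gamma G\ ,\qquad\gamma\triangleq\frac{\xi^4}{\rho_k/i-\xi}\ .
\label{eq:CP}
\end{equation}

\medskip\noindent
\emph{Entropy.}
Note that $\Delta'_k(i)=kL(\gamma/(\alpha+\eta))$. We may assume $\gamma<\alpha+\eta$, as the bound is otherwise infinite. By (\ref{eq:C}) and (\ref{eq:CP}), $P\succeq(\alpha-\gamma)G+\eta I$. Also $P\succeq\eta I$, because the noise in $Z_{i+1}$ is independent of the signal and of all earlier noise. With $\beta\triangleq\max(\alpha-\gamma,0)$, we obtain $P\succeq B\triangleq\beta G+\eta I$. Here $\beta+\eta\geq\alpha+\eta-\gamma>0$, so $B$ is positive definite.

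Let $g_1,\ldots,g_k$ be the eigenvalues of $G$, which have mean $1$. Then
\begin{align*}
2\,\II_i=\log\frac{|C|}{|P|}
&\leq\log\left|I+\gamma G^{1/2}P^{-1}G^{1/2}\right|\\
&\leq\sum_{m=1}^k\log\left(1+\frac{\gamma g_m}{\beta g_m+\eta}\right)\\
&\leq k\log\left(1+\frac{\gamma}{\beta+\eta}\right)\\
&\leq k\log\left(1+\frac{\gamma}{\alpha+\eta-\gamma}\right)=2\Delta'_k(i)\ .
\end{align*}
The first inequality uses (\ref{eq:CP}), and the second uses $P^{-1}\preceq B^{-1}$. The third is Jensen's inequality, since the summand is concave in $g_m>0$. The fourth uses $\beta\geq\alpha-\gamma$.\done

\end{document}
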